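\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Distribution Theory\\ for Significance in Scale Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance in Scale Space (SSS) tests for slope and curvature at every pixel of a smoothed image. Liu, Hannig and Marron calibrated these tests by proving Gumbel limits for the maxima of two families of Gaussian fields. Their proof verifies the hypotheses of a general extreme value theorem of French and Davis. This paper proves both limits from first principles, in less space than the verification alone requires. Each cluster of large values is counted at its highest pixel, so that Gaussian regression and a union bound give the exceedance probability of a block. Distant blocks are then decoupled by adding a little noise. The proof also identifies the constant in the limit as the Gaussian measure of a Voronoi cell, from which the bounds of Liu, Hannig and Marron can be read off.
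\end{abstract}

\section{Introduction}

The features visible in a smooth of noisy data depend on the bandwidth, and some of them are due to noise alone. SiZer \citep{CM99} separates signal from noise by testing the derivative of the smooth at each location and bandwidth. The tests are numerous and strongly dependent, so their calibration is a problem about Gaussian maxima. \citet{HM06} treated that problem for curves, using the limit theorem for triangular arrays of \citet{HHR96}.

The corresponding method for images is Significance in Scale Space \citep{GMC04}. Its calibration was obtained by \citet[Theorems 2 and 3]{LHM25}, who proved Gumbel limits for the slope and curvature fields and bounded the constant $\vartheta$ in each limit. Their proof, the only one we know of, has two layers. The first is the theorem of \citet{FD13}, which extends that of \citet{HHR96} to the plane. The second is a check of its mixing and summability conditions, carried out separately for the two fields by Taylor estimates in several regions. The resulting constant involves an exponential variable and a Gaussian field indexed by half of the lattice.

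The proof given here replaces both layers. It rests on three observations.
\begin{enumerate}
\item A block contains an exceedance precisely when its highest pixel is one. This splits the event into disjoint pieces. The overshoot of the threshold drops out in the limit, and what remains is the probability that a random paraboloid has its lattice maximum at the origin.
\item Both correlation functions are dominated by a single Gaussian curve. This one inequality controls the dependence at every distance.
\item Two Gaussian vectors with nearly equal covariances have exactly the same law after a little independent noise is added to each. This decouples distant blocks.
\end{enumerate}
No extreme value limit theorem, Poisson approximation or Gaussian comparison inequality is invoked.

The ingredients have a history. Blocks separated by corridors are classical \citep{LLR83}, as is conditioning on one high value \citep{Pi69,Al90}. Counting discrete local maxima is the basis of the bounds of \citet{TWG07}; see \citet{CG26} for recent work. That a cluster may be counted at its maximum is known from the theory of anchoring maps \citep[Theorem 3.6 of the latter]{BP21,Ha20}. The decomposition in Step 2 of our proof is close to one used by \citet[proof of Lemma 3.1]{BJ21} for discrete Pickands constants. One-dimensional versions of the formula for $\vartheta$ appear in \citet{HM06} and in Proposition 2.2 of \citet{BJ21}. Matching covariances by adding noise is a familiar device, used here in place of Berman's normal comparison lemma. The contribution of this paper is to combine these ideas into a short and complete proof for the SSS fields.

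Section~\ref{sec-theory} states the results. Section~\ref{sec-sim} compares the exact constant with published simulations, and Section~\ref{sec-disc} discusses the scope of the argument. The theorems are proved in the Appendix.

\section{Field-wise Limit Theory for SSS}
\label{sec-theory}

Throughout, a \emph{standard field} is a stationary Gaussian field $\{X_{g,t}:t\in\{1,\dots,g\}^2\}$ with mean $0$ and variance $1$. Its correlation at lag $t=(i,j)$ is $\rho_{g,t}$, and its maximum is $M_g$. Limits are taken as $g\to\infty$ unless stated otherwise. The thresholds are
\[
u_n(x)=\sqrt{2\log n}+\frac{x-\frac12(\log\log n+\log 4\pi)}{\sqrt{2\log n}},\qquad x\in\mathbb R .
\]
The definition and the tail estimate $1-\Phi(z)\sim\phi(z)/z$, $z\to\infty$, give
\begin{equation}
\label{level}
\frac{u_{g^2}(x)^2}{\log g}\to4,\qquad g^2\,[1-\Phi(u_{g^2}(x))]\to e^{-x}.
\end{equation}

Slopes and curvatures are both covered by the following theorem, which is proved in Appendix~\ref{proof-general}.

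\begin{theorem}
\label{thm-general}
Consider a sequence of standard fields. Suppose that there are a positive definite $2\times2$ matrix $A$ and a constant $c>0$ such that
\begin{align}
(1-\rho_{g,t})\log g&\to\tfrac18\,t^TAt &&\text{for each fixed }t\in\Z^2,\label{local}\\
|\rho_{g,t}|&\le\exp(-c|t|^2/\log g)&&\text{for all $g\ge2$ and all lags }t.\label{envelope}
\end{align}
Then $P\{M_g\le u_{g^2}(x)\}\to\exp(-\vartheta e^{-x})$ for every $x\in\mathbb R$, where
\begin{equation}
\label{theta}
\vartheta=\vartheta(A)=P\left\{t^TZ\le\tfrac12\,t^TAt\ \text{ for all }t\in\Z^2\right\},\qquad Z\sim N(0,A).
\end{equation}
\end{theorem}

The event in \eqref{theta} says that no point of the lattice $A^{1/2}\Z^2$ is closer than the origin to the standard normal vector $A^{-1/2}Z$. Thus $\vartheta$ is the standard Gaussian measure of the Voronoi cell of this lattice, and in particular $\vartheta>0$. Keeping only $t=\pm(1,0)$, or only $t=\pm(0,1)$, leaves the constraint $|Z_l|\le A_{ll}/2$ for $l=1$ or $l=2$. Hence
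\begin{equation}
\label{strip}
\vartheta(A)\le2\Phi\left(\tfrac12\sqrt{\min(A_{11},A_{22})}\right)-1.
\end{equation}
If $A$ is diagonal, these two constraints imply all the others, because $|n|\le n^2$ for integers $n$. In that case
\begin{equation}
\label{product}
\vartheta(A)=\left[2\Phi\left(\tfrac12\sqrt{A_{11}}\right)-1\right]\left[2\Phi\left(\tfrac12\sqrt{A_{22}}\right)-1\right].
\end{equation}

For the SSS fields, fix $C>0$ and a unit vector $\nu=(u,v)^T$. The bandwidth is $h=\sqrt{\log g}/C$, and $\nu$ is the direction of differentiation. The matrices that arise for derivatives of order $k$ are
\[
A_k=2C^2\left(I+2k\,\nu\nu^T\right),\qquad k=1,2.
\]

\subsection{Significance of Slopes}

When the image contains no signal, the standardized directional slope estimates are modeled by the field in the next theorem. This is Theorem 2 of \citet{LHM25}, with the value of the constant added.

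\begin{theorem}
\label{thm-slope}
Let $C>0$ and $u^2+v^2=1$, and consider standard fields with
\begin{equation}
\label{rho1}
\rho_{g,(i,j)}=\left[1-\frac{C^2(iu+jv)^2}{2\log g}\right]\exp\left(-\frac{C^2(i^2+j^2)}{4\log g}\right).
\end{equation}
Then $P\{M_g\le u_{g^2}(x)\}\to\exp(-\vartheta e^{-x})$ for every $x\in\mathbb R$, where
\[
\vartheta=\vartheta(A_1)\le2\Phi(C)-1.
\]
\end{theorem}

\subsection{Significance of Curvature}

The counterpart for directional second derivatives is Theorem 3 of \citet{LHM25}. It is stated there for $u,v>0$, a restriction that is not needed here.

\begin{theorem}
\label{thm-curv}
Let $C>0$ and $u^2+v^2=1$, and consider standard fields with
\begin{equation}
\label{rho2}
\rho_{g,(i,j)}=\left[1-\frac{C^2(iu+jv)^2}{\log g}+\frac{C^4(iu+jv)^4}{12(\log g)^2}\right]\exp\left(-\frac{C^2(i^2+j^2)}{4\log g}\right).
\end{equation}
Then $P\{M_g\le u_{g^2}(x)\}\to\exp(-\vartheta e^{-x})$ for every $x\in\mathbb R$, where
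\[
\vartheta=\vartheta(A_2)\le2\Phi\left(\frac{\sqrt6\,C}{2}\right)-1.
\]
\end{theorem}

Theorems~\ref{thm-slope} and~\ref{thm-curv} are proved together in Appendix~\ref{proof-sss}. The limit determines $\vartheta$, so these constants agree with the ones given by the theorem of \citet{FD13}. Two-sided tests in several directions are combined as in Corollaries 2.1 and 3.1 of \citet{LHM25}.

\begin{corollary}
Let $X^{(1)},\dots,X^{(N)}$ be standard fields, with any joint distribution, each satisfying \eqref{rho1} or \eqref{rho2} for its own direction. If each of their constants is at most $\bar\vartheta$, then
\[
\liminf_{g\to\infty}P\left\{\max_{l\le N}\max_t|X^{(l)}_{g,t}|\le u_{g^2}(x)\right\}\ge2N\exp(-\bar\vartheta e^{-x})-(2N-1).
\]
\end{corollary}

\begin{proof}
Each of the $2N$ fields $\pm X^{(l)}$ exceeds $u_{g^2}(x)$ with limiting probability at most $1-\exp(-\bar\vartheta e^{-x})$. Add these probabilities.
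\end{proof}

\section{Comparison with Simulation}
\label{sec-sim}

This section is an illustration and plays no part in the proofs. In the direction of a coordinate axis, \eqref{product} gives
\begin{equation}
\label{axis}
\vartheta(A_k)=\left[2\Phi\left(C\sqrt{k+1/2}\right)-1\right]\left[2\Phi\left(C/\sqrt2\right)-1\right].
\end{equation}
Suppose a one-sided test at level $0.05$ is calibrated with the upper bound $\bar\vartheta$ of Theorem~\ref{thm-slope} or~\ref{thm-curv}, so that $\exp(-\bar\vartheta e^{-x})=0.95$. Its limiting size is then $1-0.95^{\vartheta/\bar\vartheta}$. Table~\ref{tab} evaluates this for $g=200$ and $C=\sqrt{\log g}/h$, next to the counts in Tables 2 and 4 of \citet{LHM25}. The agreement suggests that the gap between $\vartheta$ and $\bar\vartheta$ accounts for most of the conservatism they observed.

\begin{table}[htbp]
\centering
\caption{Exceedances in 1000 pure noise images: predictions from \eqref{axis} and the counts reported by \citet{LHM25}.}
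\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Bandwidth $h$&2&4&8&16\\
\hline
Slope, predicted&33&19&10&5\\
Slope, reported at angle $0$&35&12&10&5\\
Slope, reported at angle $\pi/2$&31&24&11&6\\
\hline
Curvature, predicted&33&20&10&5\\
Curvature, reported at angle $0$&35&12&11&3\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec-disc}

The Gumbel limits for SSS follow from two properties of the correlation: it is quadratic near the origin, and it lies under a Gaussian envelope. The theorem of \citet{FD13} allows much slower decay and more general local behavior, and we do not reprove it in that generality. As in \citet{LHM25}, the limits concern the model correlations \eqref{rho1} and \eqref{rho2}, with one bandwidth for each $g$.

The geometric form of the constant also gives a second bound. The Voronoi cell has area $\sqrt{\det A_k}=2C^2\sqrt{2k+1}$, and a centered disc has the largest standard Gaussian measure among sets of given area. Therefore, in every direction,
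\[
\vartheta(A_k)\le1-\exp\left(-C^2\sqrt{2k+1}/\pi\right).
\]
As $C\to0$ this is of order $C^2$, while the bounds in Theorems~\ref{thm-slope} and~\ref{thm-curv} are of order $C$. It is thus the sharper bound at large bandwidths.

\begin{appendices}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm-general}}
\label{proof-general}

Fix $x$, take $g$ large, and drop the subscript $g$ from $X$ and $\rho$. Write
\[
w=u_{g^2}(x),\qquad p=1-\Phi(w),\qquad R=\lceil(\log g)^2\rceil,\qquad L=R^2,\qquad M(S)=\max_{t\in S}X_t .
\]
The blocks will have side $L$, and the corridors between them will have width $R$.

\paragraph{Step 1: One pixel.}
Let $D_m=\{-m,\dots,m\}^2$, and translate the grid so that it contains $D_L$. For $D\subset D_L$ put
\[
q(D)=P\{X_t\le X_0\text{ for all }t\in D\mid X_0>w\}.
\]
Let $\vartheta_m$ be the probability in \eqref{theta} with $\Z^2$ replaced by $D_m$, so that $\vartheta_m\downarrow\vartheta$ as $m\to\infty$. We claim that
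\begin{equation}
\label{peak}
q(D_m)\to\vartheta_m\ \text{ for each fixed }m,\qquad\text{and}\qquad q(D_L)\to\vartheta.
\end{equation}

Set $Y_t=w(X_t-\rho_tX_0)$ and $d_t=w^2(1-\rho_t)$. The Gaussian field $Y$ is uncorrelated with $X_0$, hence independent of it, and
\begin{equation}
\label{regress}
X_t\le X_0\quad\Longleftrightarrow\quad Y_t\le d_t\,X_0/w.
\end{equation}
For fixed $s$ and $t$, \eqref{level} and \eqref{local} give $d_t\to\frac12t^TAt$ and
\[
\operatorname{Cov}(Y_s,Y_t)=w^2(\rho_{s-t}-\rho_s\rho_t)=d_s+\rho_sd_t-d_{s-t}\to s^TAt .
\]
So $(Y_t)_{t\in D_m}$ converges in law to $(t^TZ)_{t\in D_m}$. Conditionally on $X_0>w$, the law of $Y$ is unchanged and $X_0/w\to1$ in probability. Since $t^TZ$ has a density for $t\ne0$, the first claim follows from \eqref{regress}.

For the second claim, let $t\neq0$. We have $\operatorname{Var}Y_t=(1+\rho_t)d_t\le2d_t$, so \eqref{regress} and the Gaussian tail bound give
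\[
P\{X_t>X_0\mid X_0>w\}\le P\{Y_t>d_t\}\le e^{-d_t/4}.
\]
Also $d_t\ge\min(c|t|^2,\log g)$, by \eqref{envelope}, $w^2\ge2\log g$, and the inequality $1-e^{-z}\ge\frac12\min(z,1)$ for $z\ge0$. A union bound over $D_L\setminus D_m$ now yields
\[
0\le q(D_m)-q(D_L)\le\sum_{t\in\Z^2\setminus D_m}e^{-c|t|^2/4}+(2L+1)^2g^{-1/4}.
\]
Letting $g\to\infty$ and then $m\to\infty$ completes the proof of \eqref{peak}.

\paragraph{Step 2: One block.}
Let $Q$ be an $L\times L$ square of pixels. Since $\rho_t<1$ for $t\neq0$, the maximum over $Q$ is almost surely attained at a single pixel. Splitting according to that pixel and using stationarity,
\[
P\{M(Q)>w\}=\sum_{s\in Q}P\{X_s>w,\ X_t\le X_s\text{ for all }t\in Q\}=p\sum_{s\in Q}q(Q-s).
\]
Every set $Q-s$ lies in $D_L$, and for fixed $m$ all but at most $4mL$ of them contain $D_m$. As $q$ is decreasing in its argument,
\[
q(D_L)\le\frac{P\{M(Q)>w\}}{L^2p}\le q(D_m)+\frac{4m}{L}.
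\]
By \eqref{peak}, letting $g\to\infty$ and then $m\to\infty$ gives
\begin{equation}
\label{block}
P\{M(Q)>w\}=(\vartheta+o(1))\,L^2p.
\end{equation}

\paragraph{Step 3: The whole grid.}
Let $n=\lfloor g/(L+R)\rfloor$. Place $n^2$ squares of side $L$ in the grid, separated by corridors of width $R$, and let $U$ be their union. Then $|U|=n^2L^2\sim g^2$, so by \eqref{level}
\begin{equation}
\label{corridor}
0\le P\{M(U)\le w\}-P\{M_g\le w\}\le(g^2-|U|)\,p\to0.
\end{equation}
Let $(X'_t)_{t\in U}$ have the same law as $X$ on each square, but with the squares independent. Write $M'(U)$ for its maximum. By \eqref{block} and \eqref{level},
\begin{equation}
\label{indep}
P\{M'(U)\le w\}=\left[1-(\vartheta+o(1))L^2p\right]^{n^2}\to\exp(-\vartheta e^{-x}).
\end{equation}

It remains to compare $X$ with $X'$ on $U$. By \eqref{envelope}, their covariance matrices $\Sigma$ and $\Sigma'$ differ in each entry by at most $\varepsilon=\exp(-c(\log g)^3)$. The eigenvalues of $\Sigma-\Sigma'$ are therefore at most $g^2\varepsilon$ in absolute value. Separating the positive and negative eigenvalues, write $\Sigma-\Sigma'=\Gamma'-\Gamma$, where $\Gamma$ and $\Gamma'$ are positive semidefinite with norm at most $g^2\varepsilon$. Take $\xi\sim N(0,\Gamma)$ and $\xi'\sim N(0,\Gamma')$, independent of $X$ and $X'$. Since $\Sigma+\Gamma=\Sigma'+\Gamma'$, the vectors $X+\xi$ and $X'+\xi'$ have the same law.

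Adding $\xi$ to $X$ can move the maximum across $w$ only if $|X_t-w|\le|\xi_t|$ for some $t\in U$. The density of $X_t$ is less than $1/2$, so for each $t$ this has probability at most $E|\xi_t|\le g\sqrt\varepsilon$. The same holds for $X'$ and $\xi'$. Summing over the at most $g^2$ pixels,
\[
\left|P\{M(U)\le w\}-P\{M'(U)\le w\}\right|\le2g^3\sqrt\varepsilon\to0.
\]
Together with \eqref{corridor} and \eqref{indep}, this proves the theorem.\qed

\subsection{Proof of Theorems~\ref{thm-slope} and~\ref{thm-curv}}
\label{proof-sss}

With $h^2=(\log g)/C^2$ and $y=(\nu^Tt)^2/h^2$, the correlations \eqref{rho1} and \eqref{rho2} are
\[
\rho_{g,t}=f_k(y)\exp\left(-\frac{|t|^2}{4h^2}\right),\qquad f_1(y)=1-\frac y2,\qquad f_2(y)=1-y+\frac{y^2}{12}.
\]
Since $f_k(y)=1-ky/2+O(y^2)$, for fixed $t$ we have
\[
(1-\rho_{g,t})\log g\to\tfrac14C^2\left[|t|^2+2k(\nu^Tt)^2\right]=\tfrac18\,t^TA_kt,
\]
which is \eqref{local}. Next, for $y\ge0$,
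\[
-e^{2y/9}\le-\frac y2\le f_k(y)\le1+\frac{y^3}{576}\le e^{2y/9}.
\]
The outer inequalities follow from $e^z\ge ez$ and $e^z\ge1+z^3/6$ at $z=2y/9$. The inner ones are clear for $k=1$, and for $k=2$ the two differences are $(1-y/4)^2+y^2/48$ and $y(1-y/24)^2$. Because $y\le|t|^2/h^2$ and $\frac14-\frac29=\frac1{36}$, we obtain \eqref{envelope} with $c=C^2/36$.

Theorem~\ref{thm-general} now gives the limit, with $\vartheta=\vartheta(A_k)$. The trace of $A_k$ is $4C^2(1+k)$, so its smaller diagonal entry is at most $2C^2(1+k)$. By \eqref{strip},
\[
\vartheta\le2\Phi\left(C\sqrt{(1+k)/2}\right)-1.
\]
This is $2\Phi(C)-1$ for $k=1$ and $2\Phi(\sqrt6\,C/2)-1$ for $k=2$.\qed
\end{appendices}

\end{document}
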